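# On Generating the Definable Sets of a Pattern Setup by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *pattern setup* describes objects by elements of an arbitrary poset. Its *definable sets* are the sets of objects selected by a single pattern. Belfodil, Kuznetsov, and Kaytoue asked how to generate them exhaustively and without repetition. We show that the $N$ definable sets of any setup with finitely many objects can be computed in output-polynomial time from exact counts of the patterns shared by at most $\log_2N+1$ objects. The counts may use any weighting of the patterns that gives every definable set positive weight. It follows that every *automatic* pattern language has an incremental polynomial algorithm. With a further combinatorial argument, we generate the definable sets of *sequences of itemsets* in output-quasi-polynomial time, even in polynomial space, although recognizing one such set is NP-hard. For words of length at most $L$, the time is $L^{\log_2N}$ up to factors polynomial in the input and output. Under the Strong Exponential Time Hypothesis, this exponent is optimal up to an additive constant. All the algorithms concern generation without a support threshold.

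## 1. Introduction

Formal Concept Analysis gives pattern mining a way to avoid redundancy. In a *pattern structure* (Ganter and Kuznetsov 2001), descriptions have meets, and the sets of objects selected by patterns are the fixpoints of a closure operator. Classical algorithms produce each of these sets once (Ganter 1984; Kuznetsov 1993). Sequences and many other patterns are only partially ordered. They form *pattern setups* (Lumpe and Schmidt 2015), whose definable sets need not be closed under intersection. Belfodil, Kuznetsov, and Kaytoue (2019) studied these setups and left open the problem of generating their definable sets. They observed that neither of the two usual workarounds solves it.

The first workaround completes the setup to a pattern structure. Consider the dataset of Fig. 1 under the subsequence order. Place $n$ letters on a circle, and obtain each word by removing one letter and reading the others from that point on. The definable sets are the arcs of the circle, so there are $n(n-1)+2$ of them. The completion contains all their intersections and has $2^n$ extents.

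| object | $g_1$ | $g_2$ | $g_3$ | $g_4$ |
|---|---|---|---|---|
| description | $bcd$ | $cda$ | $dab$ | $abc$ |

*Figure 1. The case $n=4$. The set $\{g_2,g_4\}$ is the intersection of the extents of $a$ and $c$, but no single word defines it.*

The second workaround lists the support-closed patterns (Yan, Han, and Afshar 2003) and discards repeated extents. However, the two words $a_1b_1\cdots a_kb_k$ and $b_1a_1\cdots b_ka_k$ have four definable sets and $2^k$ maximal common subsequences. Both workarounds can thus be exponentially slower than the output requires.

A direct search faces the problem that deciding whether a set is definable is NP-hard, already for words. We avoid this test by counting patterns. If there are few definable sets, then the number of patterns shared by many objects is a linear combination of the numbers shared by few objects, and the combination can be found as the objects are added.

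The closest earlier algorithms also count. Kaski, Koivisto, and Nederlof (2012) use Möbius inversion on a sparse family to decide satisfiability in time polynomial in the number of distinct sets of satisfied clauses. Boufkhad et al. (2018) compute the atoms of a field of sets from cardinalities of intersections, adding one set at a time. Both need intersections of arbitrarily many sets, and for words the natural way to count these takes time exponential in the number of objects. That moments of logarithmic degree can identify a sparse distribution is known from learning theory (Wigderson and Yehudayoff 2016; Chen and Moitra 2019). Our general reduction combines these two ideas. On the negative side, Buzzega et al. (2025) showed that the maximal common subsequences of many words cannot be listed in output-polynomial time unless P = NP.

**Outlines and Contributions.** Let $N$ be the number of definable sets and $s$ the size of the input. After the preliminaries of Section 2, we prove the following.

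1. In Section 3, we reduce generation in an arbitrary setup to counting on at most $\log_2N+1$ objects. For any language, with pattern length bounded in the input, this characterizes when the definable sets and their multiplicities can be listed in output-polynomial time. Unless P = NP, decision cannot replace counting, and no output-polynomial algorithm covers all setups.
2. In Section 4, we express the number of definable sets separating two sets of objects as a difference of two matrix ranks. Given the counts, this allows generation without storing earlier outputs.
3. In Section 5, we obtain incremental polynomial time for every automatic language. Under the Exponential Time Hypothesis (ETH), polynomial delay is impossible for some of these languages.
4. In Section 6, we obtain time $N^{\log_2\rho}(sN)^{O(1)}$ for words in which no letter occurs more than $\rho$ times, and a matching lower bound for unrestricted words under the Strong ETH (SETH). For sequences of itemsets we obtain time $N^{O(\log^2s)}$, or time $N^{O(\log N\log^2s)}$ in polynomial space.

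## 2. On Pattern Setups and Set Families

### 2.1. Basic Definitions

We use the notation of Belfodil, Kuznetsov, and Kaytoue (2019).

**Definition 2.1.** A **pattern setup** $\mathbb P=(\mathcal G,(\mathcal D,\sqsubseteq),\delta)$ consists of a set $\mathcal G$ of objects, a nonempty poset $\mathcal D$ of descriptions or patterns, and a map $\delta:\mathcal G\to\mathcal D$. A description $d$ **covers** $g$ if $d\sqsubseteq\delta(g)$. Put
$$ext(d)=\{g\in\mathcal G\mid d\sqsubseteq\delta(g)\},\qquad cov(A)=\{d\in\mathcal D\mid A\subseteq ext(d)\}.$$
The **definable sets** are the members of $\mathbb P_{ext}=\{ext(d)\mid d\in\mathcal D\}$.

Throughout, $\mathcal G=\{g_1,\dots,g_n\}$ is finite and $N=|\mathbb P_{ext}|$. Let $\mathbb P_i$ be the restriction of $\mathbb P$ to $\mathcal G_i=\{g_1,\dots,g_i\}$. Its definable sets form the family
$$\mathcal F_i=\{E\cap\mathcal G_i\mid E\in\mathbb P_{ext}\}.$$
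With $N_i=|\mathcal F_i|$, we have $N_0=1$ and $N_{i-1}\le N_i\le2N_{i-1}$.

*Note 1.* An algorithm is *output-polynomial* if its total time is $(sN)^{O(1)}$, and *output-quasi-polynomial* if it is $2^{(\log sN)^{O(1)}}$. It is *incremental polynomial* if it is output-polynomial and produces its first $t$ outputs in time $(st)^{O(1)}$. Its *delay* is the longest time it runs without producing an output or halting. We always assume $s\ge2$.

### 2.2. On Shattered Sets

Let $\mathcal F$ be a nonempty family of subsets of a finite set $H$.

**Definition 2.2.** A set $S\subseteq H$ is **shattered** if every subset of $S$ equals $E\cap S$ for some $E\in\mathcal F$. The **VC dimension** of $\mathcal F$ is the largest size of a shattered set.

We write $v$ for the VC dimension of $\mathbb P_{ext}$ and $v_i$ for that of $\mathcal F_i$. Clearly $v_i\le\log_2N_i$ and $v_i\le v\le\log_2N$.

**Definition 2.3.** Let $\chi_S(E)$ be $1$ if $S\subseteq E$ and $0$ otherwise. Let $V_r(\mathcal F)\subseteq\mathbb Q^{\mathcal F}$ be the span of the functions $\chi_S$ with $S\subseteq H$ and $|S|\le r$. A family $\mathcal B$ of subsets of $H$ is a **graded basis** of $\mathcal F$ if, for every $r$, the functions $\chi_S$ with $S\in\mathcal B$ and $|S|\le r$ form a basis of $V_r(\mathcal F)$.

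The first part of the next lemma is the classical algebraic form of the Sauer–Shelah lemma (Frankl and Pach 1983; Anstee, Rónyai, and Sali 2002).

**Lemma 2.4.**

1. *If $r$ is the VC dimension of $\mathcal F$, then $V_r(\mathcal F)=\mathbb Q^{\mathcal F}$. Hence a graded basis has $|\mathcal F|$ members, each of size at most $r$.*
2. *For any $r\ge0$, if $V_r(\mathcal F)=V_{r+1}(\mathcal F)$, then $V_r(\mathcal F)=\mathbb Q^{\mathcal F}$.*

*Proof.* For $T\subseteq S$, the indicator of the condition $E\cap S=T$ is
$$\sum_{T\subseteq U\subseteq S}(-1)^{|U\setminus T|}\chi_U(E).$$
Taking $S=H$ shows that the functions $\chi_U$ span $\mathbb Q^{\mathcal F}$. If $S$ is not shattered, this sum vanishes on $\mathcal F$ for some $T$. Then $\chi_S$ is a combination of functions $\chi_U$ with $U\subsetneq S$. By induction on $|S|$, the shattered sets already span, which proves (1).

Under the assumption of (2), $V_r(\mathcal F)$ is closed under multiplication by each $\chi_{\{g\}}$. It contains $\chi_\emptyset$, so it contains every $\chi_U$. ∎

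A graded basis can be maintained greedily, in the manner of Möller and Buchberger (1982).

**Lemma 2.5.** *From $\mathcal F_i$ and a graded basis $\mathcal B$ of $\mathcal F_{i-1}$, one can compute a graded basis of $\mathcal F_i$ in time $(nN_i)^{O(1)}$.*

*Proof.* Call the sets $S$ and $S\cup\{g_i\}$, for $S\in\mathcal B$, *candidates*. Let $T\subseteq\mathcal G_{i-1}$. On $\mathcal F_{i-1}$, the function $\chi_T$ is a combination of the $\chi_S$ with $S\in\mathcal B$ and $|S|\le|T|$. The same identity holds on $\mathcal F_i$, because both sides depend only on $E\cap\mathcal G_{i-1}$. Multiplying it by $\chi_{\{g_i\}}$ gives an identity for $\chi_{T\cup\{g_i\}}$.

Thus, for every $r$, the candidates of size at most $r$ span $V_r(\mathcal F_i)$. Scan the candidates by nondecreasing size, and keep each one whose function is independent of those already kept. Gaussian elimination does this in polynomial time. ∎

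## 3. From Counting to Definable Sets

### 3.1. On Weights and Counts

Since $\mathcal D$ may be infinite, we count descriptions with weights.

**Definition 3.1.** A **weight** is a map $\omega:\mathcal D\to\mathbb N$ that is nonzero on finitely many descriptions. The **count** of $A\subseteq\mathcal G$ is
$$c(A)=\sum_{d\in cov(A)}\omega(d).$$
The weight is **faithful** if every definable set is the extent of a description of positive weight.

Faithful weights always exist. If $\mathcal D$ is finite, the constant weight $1$ is faithful and gives $c(A)=|cov(A)|$. We write $\beta$ for the bit length of $c(\emptyset)$, the largest count.

**Lemma 3.2.** *Let $\omega$ be any weight, $\mathcal B$ a graded basis of $\mathcal F_i$, and $g\in\mathcal G$. For $T\in\mathcal F_i$, let $x_T$ be the total weight of the descriptions $d$ with $ext(d)\cap\mathcal G_i=T$. Let $y_T$ be the total weight of those among them that cover $g$. Then $x$ and $y$ are the unique solutions of*
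$$\sum_{T\in\mathcal F_i}\chi_S(T)\,x_T=c(S),\qquad\sum_{T\in\mathcal F_i}\chi_S(T)\,y_T=c(S\cup\{g\})\qquad(S\in\mathcal B).\tag{1}$$

*Proof.* For $S\subseteq\mathcal G_i$, we have $d\in cov(S)$ exactly when $S\subseteq ext(d)\cap\mathcal G_i$. Grouping the descriptions by $ext(d)\cap\mathcal G_i$ gives both systems. Their common matrix is invertible, because its rows form a basis of $\mathbb Q^{\mathcal F_i}$. ∎

**Example 3.3.** Let $\delta(g_1)=ab$, $\delta(g_2)=aba$ and $\delta(g_3)=bab$, under the subsequence order. Give weight $1$ to the $15$ words over $\{a,b\}$ of length at most $3$. The family $\mathcal F_2=\{\emptyset,\{g_2\},\{g_1,g_2\}\}$ has the graded basis $\{\emptyset,\{g_1\},\{g_2\}\}$. The counts of the basis sets are $15,4,7$, and they become $7,4,5$ when $g_3$ is added. Solving (1) gives $x=(8,3,4)$ and $y=(2,1,4)$.

The last entries agree, so every word covering $g_1$ and $g_2$ covers $g_3$. We have found that $\{g_1,g_2\}$ is not definable without ever examining three objects together.

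**Theorem 3.4.** *Let $\mathbb P$ be a pattern setup with $n$ objects and a faithful weight. Then $\mathbb P_{ext}$ can be computed from at most $2nN$ adaptively chosen counts $c(A)$, all with*
$$|A|\le v+1\le\log_2N+1,$$
*in additional time $(nN\beta)^{O(1)}$. The algorithm is deterministic and needs to know neither $v$ nor $N$.*

*Proof.* Start from $\mathcal F_0=\{\emptyset\}$ with the graded basis $\{\emptyset\}$. For $i=1,\dots,n$, stage $i$ has three steps.

1. Solve (1) for $\mathcal F_{i-1}$ and $g=g_i$.
2. Put $\mathcal F_i=\{T\cup\{g_i\}\mid y_T>0\}\cup\{T\mid x_T>y_T\}$.
3. Compute a graded basis of $\mathcal F_i$ by Lemma 2.5.

The numbers $y_T$ and $x_T-y_T$ are the total weights of the descriptions whose extents meet $\mathcal G_i$ in $T\cup\{g_i\}$ and in $T$, respectively. By faithfulness, each is positive exactly when the corresponding set belongs to $\mathcal F_i$. So step 2 is correct, and the last stage gives $\mathcal F_n=\mathbb P_{ext}$.

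By Lemma 2.4, stage $i$ asks for $2N_{i-1}$ counts, on sets of size at most $v_{i-1}+1$. The remaining work is exact linear algebra in dimension $O(N_i)$, on integers of at most $\beta$ bits. ∎

*Note 2.* The bound $v+1$ cannot be lowered. Take $v+1\ge3$ objects with pairwise incomparable descriptions. For each set of objects of even size, add a description lying below exactly the descriptions of its members. Build a second setup in the same way from the sets of odd size. Both have VC dimension $v$, and their definable sets differ. Under the constant weight, their counts agree on every set of at most $v$ objects, since such a set has as many even supersets as odd ones.

### 3.2. Linking Listing to Counting

Theorem 3.4 has a converse when multiplicities are part of the output. Fix any pattern language, that is, a set $\mathcal D$ of binary strings with a partial order. An instance consists of a bound $\ell$ in unary and $n\ge0$ objects with descriptions of length at most $\ell$. Only descriptions of length at most $\ell$ are considered. We compare two problems.

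- **List:** output every definable set, together with its number of descriptions.
- **Count:** output the number of descriptions covering all $n$ objects.

**Theorem 3.5.** *For every pattern language:*

1. *List is solvable in output-polynomial time if and only if Count is solvable in time $2^{O(n)}s^{O(1)}$.*
2. *List is solvable in time $s^{O(1+\log N)}$ if and only if Count is solvable in time $s^{O(1+n)}$.*

*Proof.* ($\Rightarrow$) Run the algorithm for List and return the multiplicity of $\mathcal G$, or $0$ if $\mathcal G$ is not listed. Both bounds follow from $N\le2^n$.

($\Leftarrow$) Apply Theorem 3.4 with the constant weight, for which $\beta\le\ell+1$. Each requested count is an instance of Count with the same $\ell$ and at most $\log_2N+1$ objects. It takes time $(sN)^{O(1)}$ in the first case and $s^{O(1+\log N)}$ in the second. The multiplicities are the numbers $y_T$ and $x_T-y_T$ of the last stage. ∎

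One might hope that deciding definability on few objects would suffice. It does not. The following language has no chain of three elements, so its setups are even pattern multistructures in the sense of Belfodil, Kuznetsov, and Kaytoue (2019).

**Proposition 3.6.** *There is a language, with membership and order decidable in polynomial time, whose definable sets can be generated in time $2^{O(n)}s^{O(1)}$ but not in output-polynomial time unless $\mathrm P=\mathrm{NP}$.*

*Proof.* For every CNF formula $\varphi$ with $m\ge3$ variables, introduce descriptions $a_{\varphi,j}$ and $b_{\varphi,j}$ for $1\le j\le m$. Introduce also a description $e_{\varphi,x}$ for each satisfying assignment $x$. The only strict comparisons are
$$b_{\varphi,j}\sqsubset a_{\varphi,i}\quad(i\ne j),\qquad e_{\varphi,x}\sqsubset a_{\varphi,i}\quad(\text{all }i).$$

Consider a dataset with $n$ objects. Formulas that do not occur in it contribute only the empty extent. For a formula $\varphi$ that occurs, compute the extents of all $a_{\varphi,j}$, all $b_{\varphi,j}$, and those $e_{\varphi,x}$ that describe an object. Any other $e_{\varphi,x}$ has as its extent the set $A_\varphi$ of objects described by some $a_{\varphi,i}$. If $n<m$, some index $j$ occurs in no object description, and $A_\varphi=ext(b_{\varphi,j})$ has already been found. If $n\ge m$, try all $2^m\le2^n$ assignments. This gives the upper bound.

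Now take $m$ objects described by $a_{\varphi,1},\dots,a_{\varphi,m}$. There are at most $2m+2$ definable sets, and $\mathcal G$ is one of them exactly when $\varphi$ is satisfiable. ∎

## 4. Generation Without Storing the Output

The algorithm of Theorem 3.4 stores its output, whereas the classical algorithms for pattern structures do not. To remove this storage, we use moment matrices and the rank stabilization test of Curto and Fialkow (1996).

**Definition 4.1.** Let $r\ge0$ and let $A,B\subseteq\mathcal G$ be disjoint. Define two symmetric matrices, indexed by the sets $S,T\subseteq\mathcal G$ of size at most $r$. Writing $U=S\cup T$, put
$$M_r[S,T]=c(U),\qquad M_r^{A,B}[S,T]=\sum_{g\in A}\bigl(c(U)-c(U\cup\{g\})\bigr)+\sum_{g\in B}c(U\cup\{g\}).$$

**Proposition 4.2.** *Let the weight be faithful, and let $r$ be the least integer with $\operatorname{rank}M_r=\operatorname{rank}M_{r+1}$. Then $r\le v$ and $\operatorname{rank}M_r=N$. Moreover,*
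$$\bigl|\{E\in\mathbb P_{ext}\mid A\subseteq E,\ B\cap E=\emptyset\}\bigr|=\operatorname{rank}M_r-\operatorname{rank}M_r^{A,B}.\tag{2}$$

*Proof.* For $E\in\mathbb P_{ext}$, let $\mu(E)>0$ be the total weight of the descriptions with extent $E$. Put $h(E)=|A\setminus E|+|B\cap E|$. Let $Z_j$ be the matrix with entries $\chi_S(E)$, with a row for each definable $E$ and a column for each $S$ of size at most $j$. Since $c(U)=\sum_E\mu(E)\chi_U(E)$ and $\chi_{S\cup T}=\chi_S\chi_T$, we have
$$M_j=Z_j^{\mathsf T}\operatorname{diag}(\mu)\,Z_j,\qquad M_j^{A,B}=Z_j^{\mathsf T}\operatorname{diag}(\mu h)\,Z_j.$$

For a nonnegative diagonal matrix $\Delta$, the matrices $Z_j^{\mathsf T}\Delta Z_j$ and $\Delta^{1/2}Z_j$ have the same rank. Hence $\operatorname{rank}M_j=\dim V_j(\mathbb P_{ext})$. Lemma 2.4 now gives $r\le v$ and $\operatorname{rank}M_r=N$.

The $N$ rows of $Z_r$ are therefore independent. So $\operatorname{rank}M_r^{A,B}$ is the number of definable sets with $h(E)>0$, which proves (2). ∎

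We use the following known fact. The characteristic polynomial of an integer matrix of total bit length $\lambda$ can be computed in uniform $\mathrm{NC}^2$ (Berkowitz 1984; Cook 1985). It can therefore be computed in work space $O(\log^2\lambda)$ (Borodin 1977), and so in time $2^{O(\log^2\lambda)}$. For a symmetric matrix, this polynomial determines the rank.

**Theorem 4.3.** *Given access to the counts of a faithful weight, one can compute $N$ and generate the definable sets in lexicographic order, in space $(n\beta)^{O(1)}$ and with delay*
$$2^{O((v+1)^2\log^2(n+\beta+1))}.$$
*Only counts on at most $2v+2$ objects are requested.*

*Proof.* Find the integer $r$ of Proposition 4.2 by computing $\operatorname{rank}M_0,\operatorname{rank}M_1,\dots$ in turn. Then search depth first, deciding for $g_1,g_2,\dots$ whether the object goes into $B$ or into $A$. Enter a branch only if (2) is positive. Every branch entered leads to a definable set, and each definable set is reached once. So $O(n)$ rank computations separate consecutive outputs.

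Each matrix has at most $(n+1)^{v+1}$ rows, and hence bit length $(n+\beta+1)^{O(v+1)}$. It is never stored: whenever the rank algorithm reads a bit, we recompute the relevant entry from the counts. The stated fact gives the delay. It also gives polynomial space, since $v\le n$. ∎

## 5. Automatic Pattern Languages

### 5.1. On Presentations

In our applications, the counts come from automata.

**Definition 5.1.** A **presentation** of $\mathbb P$ consists of:

- a finite alphabet $\Gamma$, a length $\ell$, and a set $W\subseteq\Gamma^\ell$;
- a map $\pi:W\to\mathcal D$ such that every definable set equals $ext(\pi(u))$ for some $u\in W$;
- a deterministic automaton $\mathfrak A_0$ that accepts $u\in\Gamma^\ell$ exactly when $u\in W$;
- for each object $g$, a deterministic automaton $\mathfrak A_g$ that accepts $u\in W$ exactly when $\pi(u)$ covers $g$.

Transitions may depend on the position in $u$. The **size** $p$ is the total size of the transition tables over all positions. A tuple of states is **live** if none of them is a rejecting sink. The presentation has **growth** $q\ge1$ if, for any $k$ objects and any position, their automata can jointly reach at most $pq^k$ live tuples.

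In particular, the largest number of states of an automaton $\mathfrak A_g$ can always serve as $q$.

**Proposition 5.2.** *Given a presentation of size $p$ and growth $q$, one can generate every definable set once, together with a word of $W$ defining it, in time $q^{v+1}(pN)^{O(1)}$. The first $t$ outputs take time $q^{\log_2t+1}(pt)^{O(1)}$.*

*Proof.* The weight $\omega(d)=|\pi^{-1}(d)|$ is faithful, and $\beta\le\ell\log_2|\Gamma|+1$. The count $c(A)$ is the number of words of length $\ell$ accepted by $\mathfrak A_0$ and by all $\mathfrak A_g$ with $g\in A$. To compute it, record for each position the number of prefixes leading to each state of $\mathfrak A_0$ and each reachable live tuple. This takes time $q^{|A|}p^{O(1)}$. Run the algorithm of Theorem 3.4 with these counts.

After stage $i$, we find for each $T\in\mathcal F_i$ a word $u\in W$ with $ext(\pi(u))\cap\mathcal G_i=T$. Counting only the words that have a given prefix defines another weight, whose counts are computed in the same way. Lemma 3.2 applies to any weight, so it tells us whether the prefix extends to a suitable $u$. We can thus build $u$ letter by letter, with counts on at most $v_i$ objects.

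Compute the extent of $\pi(u)$ in all of $\mathcal G$ by running the automata, and output it if it is new. The $N_i$ words found at stage $i$ have distinct extents. Hence at least $N_i$ sets have been output after this stage, and all of them after stage $n$.

The $t$-th output appears no later than the first stage $i\ge1$ with $N_i\ge t$. Up to that stage, every family has at most $2t$ members, and every count involves at most $\log_2t+1$ objects. Over the whole run, every count involves at most $v+1$ objects. Both bounds follow. ∎

### 5.2. On Automatic Orders

**Definition 5.3 (cf. Khoussainov and Nerode 1995).** A pattern language $\mathcal D\subseteq\Sigma^*$ is **automatic** if $\mathcal D$ is regular and a deterministic finite automaton decides its order. This automaton reads two descriptions in parallel, after both have been padded with a blank $\square$ to any common length.

**Example 5.4.** The conditions $\mathtt{value}=a$, $\mathtt{value}\le a$ and $\mathtt{value}\ge a$, with integers $a$ written in binary, form an automatic language.

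So do fault-tolerant itemsets with a fixed tolerance $e$. Here an object is described by "exactly $Z$". The patterns "$X$ with at most $e$ items missing" are ordered by inclusion of $X$, and such a pattern lies below "exactly $Z$" when $|X\setminus Z|\le e$. With itemsets written as bit vectors, the automaton only needs a counter up to $e$.

**Theorem 5.5.** *For every automatic pattern language, the definable sets can be generated in incremental polynomial time, each with one description. If the order automaton has $q$ states, the total time is $N^{\log_2q}(sN)^{O(1)}$, where the last exponent does not depend on the language.*

*Proof.* Let $\mathfrak A$ be the order automaton. Let $\mathfrak A_0$, with $q_0$ states, recognize the padded descriptions. Let $L$ be the largest length of an object description, and put $C=q_0q^q$.

We claim that every definable set has a description of length at most $L+C$. Suppose that $d=d_1d_2$ with $|d_1|=L$ and $|d_2|>C$. To each prefix $z$ of $d_2$, associate two things: the state of $\mathfrak A_0$ after $d_1z$, and the map on the states of $\mathfrak A$ induced by reading $z$ against blanks. There are at most $C$ such pairs, so two prefixes give the same pair. Delete the factor between them. The resulting word is still a description. It covers the same objects, because every object description is blank after position $L$. This proves the claim.

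Take $\Gamma=\Sigma\cup\{\square\}$ and $\ell=L+C$. Let $W$ consist of the descriptions of length at most $\ell$, padded to length $\ell$, and let $\pi$ remove the padding. Obtain $\mathfrak A_g$ from $\mathfrak A$ by fixing its second input to the padded word $\delta(g)$. This presentation has growth $q$ and size $O(s^2)$, with a constant depending on the language. Apply Proposition 5.2, noting that $q^{\log_2t}=t^{\log_2q}$. ∎

The exponent must grow with $q$. We use the following consequence of ETH (Impagliazzo, Paturi, and Zane 2001): for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{\varepsilon m}m^{O(1)}$.

**Proposition 5.6.** *Assume ETH, and let $\varepsilon$ be as above. For every $b\ge1$, there is an automatic language with an order automaton of $O(2^b)$ states whose definable sets cannot be generated in time $N^{\varepsilon b}s^{O(1)}$. In particular, some automatic languages admit no algorithm with polynomial delay.*

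*Proof.* The descriptions are truth assignments, written over $\{0,1\}$, and $b$-tuples of clauses, written over $\{+,-,0\}^b$ with one letter per variable. An assignment lies below a tuple of the same length when it satisfies all $b$ clauses. There are no other strict comparisons. The automaton remembers which clauses are already satisfied.

Given a formula with $m>b$ distinct nontautological clauses, divide them into $\lceil m/b\rceil$ tuples, repeating a clause in the last tuple if necessary. Use these tuples as object descriptions. There are at least two and they are distinct, so $\mathcal G$ is definable exactly when the formula is satisfiable. Since $N\le2^{m/b+1}$, the stated running time would contradict ETH. Polynomial delay gives total time $Ns^{O(1)}$, which is excluded once $\varepsilon b\ge1$. ∎

## 6. Sequential Patterns

In this section, descriptions are finite sequences, including the empty one. We assume $n\ge1$ and write $L\ge1$ for the largest length of an object description. Both $\mathcal G$ and $\emptyset$ are definable, so $N\ge2$ and $v\ge1$.

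### 6.1. On Words

Words are ordered by the subsequence relation, and the alphabet is part of the input.

**Theorem 6.1.** *Suppose that no letter occurs more than $\rho$ times in any one word of the dataset. Then the definable sets can be generated, each with a description, in time*
$$\rho^{\,v}(sN)^{O(1)}\le N^{\log_2\rho}(sN)^{O(1)}.$$
*For bounded $\rho$, the algorithm is incremental polynomial. In general, its time is at most $L^{\log_2N}(sN)^{O(1)}$.*

*Proof.* Let $\Sigma$ be the set of letters in the dataset. Take $\Gamma=\Sigma\cup\{\square\}$ and $W=\Gamma^{L+1}$, and let $\pi$ erase blanks. A word with nonempty extent is a word over $\Sigma$ of length at most $L$, and a word of length $L+1$ has empty extent. So all definable sets are represented.

Let $\mathfrak A_g$ be the subsequence automaton of $\delta(g)$ (Baeza-Yates 1991). Its accepting states are the positions $0,\dots,|\delta(g)|$, and it starts at $0$. A letter moves it to the next occurrence of that letter, or to a rejecting sink if there is none. A blank leaves the state unchanged.

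Apart from the initial tuple, a reachable live tuple consists of positions that all carry the last letter read. For $k$ objects there are at most $1+|\Sigma|\rho^k$ such tuples. The presentation therefore has growth $\rho\le L$, and Proposition 5.2 applies. ∎

For the lower bound, we use two results on the length of a longest common subsequence of $k$ words.

- Computing it is W[1]-hard with parameter $k$ (Bodlaender et al. 1995).
- Under SETH, for every fixed $k\ge2$ and $\varepsilon>0$, it cannot be computed in time $O(L^{k-\varepsilon})$ for words of length $L$ over an alphabet of size $O(k)$ (Abboud, Backurs, and Vassilevska Williams 2015).

**Theorem 6.2.**

1. *Unless $\mathrm{FPT}=\mathrm W[1]$, the definable sets of a dataset of words cannot be generated in output-polynomial time.*
2. *Under SETH, for every fixed $k\ge2$ and $\varepsilon>0$, they cannot be generated in time $O(L^{k-\varepsilon})$ for datasets of $k+1$ words.*

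Since $k+1$ words have at most $2^{k+1}$ definable sets, the exponent $\log_2N$ in Theorem 6.1 is optimal up to an additive constant under SETH.

*Proof.* Let $x_1,\dots,x_k$ be words over $\Sigma$ whose longest common subsequences have length $\lambda$. Introduce letters $a^-$ and $a^+$ for each $a\in\Sigma$. Order them linearly, with all minus letters before all plus letters. Let $\gamma$ replace each letter $a$ by $a^-a^+$. For a word $w$ over the new letters, let $asc(w)$ be the number of indices $j$ with $w_j\le w_{j+1}$.

We claim that the maximum of $asc(w)$ over the common subsequences $w$ of $\gamma(x_1),\dots,\gamma(x_k)$ is $\lambda$.

($\ge$) If $x$ is a common subsequence of the $x_i$, then $\gamma(x)$ is a common subsequence of the $\gamma(x_i)$, and $asc(\gamma(x))=|x|$.

($\le$) Obtain $w'$ from $w$ by deleting each plus letter that immediately follows a minus letter in $w$. Cut $w$ wherever a plus letter is followed by a minus letter. These cuts contribute nothing to $asc(w)$. Each piece consists of minus letters followed by plus letters. A piece of length $t$ contributes at most $t-1$ to $asc(w)$ and loses at most one letter. Hence $|w'|\ge asc(w)$.

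Now fix an embedding of $w$ in $\gamma(x_i)$. If two letters of $w$ fall in the same block $a^-a^+$, they are adjacent in $w$, and the second was deleted. So the letters of $w'$ fall in distinct blocks. Erasing the signs of $w'$ therefore gives a common subsequence of the $x_i$, and $|w'|\le\lambda$. This proves the claim.

For a threshold $\theta\ge1$, let $h_\theta$ consist of $\theta$ copies of the new alphabet in decreasing order. A word is a subsequence of $h_\theta$ exactly when it splits into at most $\theta$ strictly decreasing words, that is, when $asc(w)<\theta$. Consider the dataset
$$\gamma(x_1),\ \dots,\ \gamma(x_k),\ h_\theta.$$
By the claim, the set of its first $k$ objects is definable exactly when $\lambda\ge\theta$.

As $N\le2^{k+1}$, an output-polynomial algorithm would decide this in time $2^{O(k)}s^{O(1)}$. This proves (1). For fixed $k$ and $|\Sigma|=O(k)$, and for $\theta\le\max_i|x_i|$, the construction increases word lengths by a constant factor. Binary search on $\theta$ then computes $\lambda$ with a logarithmic overhead, which proves (2). ∎

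*Note 3.* For unbounded $k$, deciding whether $\lambda\ge\theta$ is NP-hard (Maier 1978). So recognizing a definable set is NP-hard. Moreover, the dataset above has at most $k+2$ definable sets of size at least $k$. With a support threshold, generation is therefore not output-quasi-polynomial unless every problem in NP has a quasi-polynomial algorithm.

### 6.2. On Sequences of Itemsets

We turn to the language of Agrawal and Srikant (1995), a main motivating example for pattern setups.

**Definition 6.3.** Let $I$ be the set of the $m$ items occurring in the dataset. A description is a sequence of nonempty subsets of $I$. We have $\langle X_1,\dots,X_a\rangle\sqsubseteq\langle Z_1,\dots,Z_b\rangle$ if there are indices $j_1<\dots<j_a$ with $X_i\subseteq Z_{j_i}$ for all $i$. A **data itemset** is a term of one of the sequences $\delta(g)$.

The proof for words does not carry over, because the alphabet would have $2^m-1$ letters. Even counting the patterns of length one that cover a single object means computing the size of a union of powersets. This is equivalent to counting the models of a monotone DNF, which is #P-hard (Valiant 1979).

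However, we are free to choose any faithful weight. The next lemma shows that a much smaller alphabet suffices. Its last step adapts the usual greedy bound for dominating sets in tournaments (see Megiddo and Vishkin 1988).

**Lemma 6.4.** *Every nonempty definable set has a description in which each term is an intersection of at most $\lfloor2v\ln m\rfloor+1$ data itemsets.*

*Proof.* Let $E\ne\emptyset$ be definable. It has finitely many descriptions. Choose one, $d$, for which the sum of the sizes of the terms is largest. Fix a position of $d$, and let $X$ be the term there. For $Y\supseteq X$, write $d[Y]$ for the description obtained by putting $Y$ at this position.

Put $J=I\setminus X$. If $J=\emptyset$, then $X$ equals the data itemset that receives it in any embedding of $d$, and we are done. So assume $J\ne\emptyset$.

For each $j\in J$, the choice of $d$ gives $ext(d[X\cup\{j\}])\subsetneq E$. Choose an object $o_j\in E$ outside this extent. Choose an embedding of $d$ in $\delta(o_j)$, and let $Z_j\supseteq X$ be the data itemset that receives the fixed position. Then, for every $Y\supseteq X$:

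- if $j\in Y$, then $d[Y]$ does not cover $o_j$;
- if $Y\subseteq Z_j$, then $d[Y]$ covers $o_j$.

In particular, $j\notin Z_j$. Define a directed graph on $J$, with an arc from $j$ to $j'\ne j$ when $j'\notin Z_j$.

*Independent sets have at most $v$ vertices.* Suppose that $U\subseteq J$ contains no arc. Then $U\setminus\{j\}\subseteq Z_j$ for each $j\in U$. By the two properties above, for all $U'\subseteq U$ and $j\in U$,
$$d[X\cup U']\text{ covers }o_j\iff j\notin U'.$$
So the objects $o_j$ with $j\in U$ are distinct and form a shattered set. Hence $|U|\le v$.

*One data itemset removes many items.* Let $J'\subseteq J$ have $t\ge1$ elements. By Turán's theorem, a graph on $t$ vertices with independence number at most $v$ has at least $t(t/v-1)/2$ edges. Apply this to the undirected graph underlying the arcs in $J'$. Some $j\in J'$ then has at least $(t/v-1)/2$ out-neighbours in $J'$. The set $Z_j$ contains neither these nor $j$. It therefore misses at least $t/(2v)$ elements of $J'$.

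Start from $J'=J$ and repeatedly replace $J'$ by $J'\cap Z_j$ for such a $j$. After $K$ steps, at most $m\,e^{-K/(2v)}$ items remain. So $J'$ becomes empty within $\lfloor2v\ln m\rfloor+1$ steps. The intersection of the chosen sets $Z_j$ contains $X$ and no item of $J$, so it equals $X$. The position was arbitrary, and the lemma follows. ∎

**Theorem 6.5.** *The definable sets of a dataset of sequences of itemsets can be generated, each exactly once:*

1. *in time $N^{O(\log^2s)}$, with a description for each set;*
2. *in time $N^{O(\log N\log^2s)}$ and space $s^{O(1)}$, in lexicographic order.*

*Both bounds are output-quasi-polynomial.*

*Proof.* Suppose first that we know an integer $b$ with $v\le b\le\log_2N+1$. Put $K=\lfloor2b\ln m\rfloor+1$.

Let $\Gamma$ consist of a blank and of all $K$-tuples of data itemsets with nonempty intersection, repetitions allowed. Let $W=\Gamma^{L+1}$. Let $\pi$ erase blanks and replace each tuple by its intersection. By Lemma 6.4, every nonempty definable set is represented. The empty set is represented by any word without blanks.

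The automaton $\mathfrak A_g$ is as in Theorem 6.1, except that a tuple moves it to the next position whose itemset contains the intersection of the tuple. It is correct because a sequence embeds exactly when its leftmost greedy embedding succeeds. It has at most $L+2$ states, and
$$|\Gamma|\le s^K+1=2^{O(\log N\log^2s)}.$$

For (1), apply Proposition 5.2 with $q=L+2$ and $p=|\Gamma|s^{O(1)}$. The time is $2^{O(\log N\log^2s)}=N^{O(\log^2s)}$.

For (2), apply Theorem 4.3 with the weight $\omega(d)=|\pi^{-1}(d)|$. Since $b\le n+1$, both $K$ and $\beta$ are polynomial in $s$. It remains to compute a count on $k\le2v+2$ objects in polynomial space. The product of their automata has $Q\le(L+2)^k$ states. We store neither this automaton nor $\Gamma$.

To count the words of a given length leading from one product state to another, split the length into two halves. Sum, over the middle states, the products of the two recursively computed numbers. For length one, run through the letters and compute their transitions. The recursion has depth $O(\log(L+1))$ and stores polynomially many bits at each level. Summing over the accepting states gives the count in time
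$$(2Q)^{O(\log(L+1))}\,|\Gamma|\,s^{O(1)}=2^{O(\log N\log^2s)}.$$
Theorem 4.3 performs $2^{O(\log^2N\log^2s)}$ steps and count requests in total. This gives the bound in (2).

Finally, we find $b$. For $i=1,\dots,n$, run the chosen algorithm on $\mathbb P_i$ with
$$b_i=\lfloor\log_2N_{i-1}\rfloor+1.$$
Keep only the number $N_i$, and suppress the output unless $i=n$. Since $N_i\le2N_{i-1}$, we have $v_i\le b_i\le\log_2N_i+1$, so every run is correct. This multiplies the time by at most $n$ and keeps the space polynomial. ∎

*Note 4.* A dataset of words can be read as a dataset of sequences of singletons, with the same definable sets. The lower bounds of Theorem 6.2 and Note 3 therefore hold for sequences of itemsets. In particular, Theorem 6.5 cannot be made output-polynomial unless $\mathrm{FPT}=\mathrm W[1]$.

## 7. Conclusion and Discussion

In a pattern structure, a closure operator drives the generation of extents. We have shown that in an arbitrary pattern setup, exact counts on logarithmically many objects can take its place. When multiplicities are requested, the ability to compute such counts is also necessary. This gives incremental polynomial generation for automatic languages and output-quasi-polynomial generation for sequences of itemsets. The running times depend neither on the size of a completion nor on the number of support-closed patterns.

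Some assumption on the language is unavoidable unless P = NP, as Proposition 3.6 shows. General graph patterns are also out of reach: for two graphs, $\{g_1\}$ is definable exactly when the first is not a subgraph of the second.

Two questions remain. Our exponent of $N$ is $O(\log^2s)$ for sequences of itemsets and $O(\log s)$ for words, and we do not know whether the extra factor is necessary. We also do not know whether output-polynomial time and polynomial space can be achieved together when all counts are computable in polynomial time.
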